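# The Fair End of the FADE Path: Efficiency Bounds for Learning Fair Predictors, With and Without Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor that is exactly fair on its training data is generally unfair in the population, by an amount that depends on the predictor chosen. We ask how small this residual unfairness can be made, and at what cost in accuracy. We work with the penalized criterion of the FADE framework of Mishler and Kennedy, with penalties proportional to the sample size, and find its exact local minimax value over all learning procedures. Outside degenerate cases, every procedure that converges to the most accurate fair predictor misses this value, while a closed-form adjustment of FADE attains it. The bound requires no lower bound on the propensity score, and it separates two counterfactual fairness criteria that are usually analyzed together. Equal opportunity can be attained at a $\sqrt n$ rate, at an arbitrarily small additional cost in accuracy, however weak the overlap. For equalized odds, this is possible if an inverse propensity moment is finite. Otherwise, no procedure with that rate is more accurate than a constant.

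## 1 Introduction

Risk models in criminal justice, lending, and medicine are trained on data in which earlier decisions determine whose outcomes are seen. Their error rates should therefore be measured against counterfactual outcomes, such as rearrest if released (Coston et al., 2020).

Mishler and Kennedy (2021) proposed FAir Double Ensemble learning (FADE) to control disparities in these rates. FADE minimizes the mean squared error plus a weighted sum of squared disparities over the span of a basis. Its excess risk and excess unfairness vanish at $\sqrt n$ rates, provided that the penalties lie in a compact set and that everyone's chance of being observed is bounded away from zero.

A user who wants parity will keep increasing the penalties. Eventually the training disparities vanish, and the disparities of the deployed predictor consist entirely of sampling error. Existing analyses take the size of this error as given. However, there are many fair predictors, and parity is easier to estimate for some than for others. Which one should the user aim for?

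We answer this question as follows.

- We derive an efficiency bound for fair learning. The optimal target minimizes, among fair predictors, the risk plus the weighted efficient variances of the disparities.
- We characterize the effect of weak overlap. It imposes additional linear constraints, which are vacuous for equal opportunity and force a constant predictor for equalized odds.
- We give two procedures that attain the bound. One adds a matrix to the FADE formula. The other works without positivity, even when counterfactual base rates cannot be estimated at $\sqrt n$ rates.
- Under polynomially weak overlap, we find the exact rate at which a nontrivial predictor can approach equalized odds.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 gives the bound and its consequences, and Section 5 gives the estimators. Section 6 works through an example, and Section 7 concludes. Proofs appear in the Appendix.

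## 2 Background and related work

### 2.1 Estimating fair predictors

Mishler et al. (2021), Coston et al. (2021), and Mishler and Kennedy (2021) construct predictors with small counterfactual disparities. Nabi et al. (2024) treat constrained targets in infinite-dimensional models. Kim (2025) obtains first-order expansions for constrained counterfactual regression, and avoids positivity by changing the intervention. Liu et al. (2026) conduct inference on a fairness-accuracy frontier with selective labels, using strict overlap in the point-identified case.

The closest result on residual unfairness is due to Xue et al. (2022). They find the limiting normal law of a constraint value and shift its mean so that an inequality holds with a prescribed probability. The variance is that of the population optimum. In contrast, we optimize the variance and prove a matching lower bound. Existing minimax analyses of fair prediction (Chzhen and Schreuder, 2022; Zeng et al., 2024; Fallah et al., 2025) concern fully observed labels and do not identify this tradeoff.

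### 2.2 Weak overlap

Weak overlap can make the efficiency bound for a counterfactual mean infinite (Khan and Tamer, 2010). A common response is to reweight the target population (Crump et al., 2009; Li et al., 2018; Kallus, 2021). Similar weights arise below, but they enter the predictor. Risk and fairness are still measured in the original population.

Blum et al. (2023) find that equalized odds is more vulnerable than equal opportunity to adversarial corruption. Their analysis sets sampling error aside. Our separation arises from sampling error alone.

### 2.3 Decisions under estimation error

The idea that uncertain coefficients call for attenuated actions goes back at least to Brainard (1967), and variance penalties are familiar in risk minimization (Duchi and Namkoong, 2019). Our lower bound adapts the van Trees argument (Gill and Levit, 1995). We apply it conditionally on the data, because the learner chooses the functional on which it is judged.

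## 3 Setup and estimands

Let $W=(A,X)$, where the sensitive feature $A$ takes finitely many values, called groups. Let $Y\in\{0,1\}$ be the potential outcome under a baseline decision, and let $R$ indicate that this decision was taken. We observe $n$ independent copies of $(W,R,RY)$. Write $P$ for the true distribution, $\|\cdot\|$ for the $L_2(P)$ norm, and
$$e=P(R=1\mid W),\qquad \mu=E[Y\mid W],\qquad \sigma^2=\mu(1-\mu),\qquad p=E[Y].$$
In the notation of FADE, $Y=Y^0$, $R=1-D$, and $e=1-\pi$. The observable setting is the case $e\equiv1$. We assume the following throughout.

**Assumption 1 (Identification).** $R\perp Y\mid W$, and $e>0$ almost surely.

We reserve the term *positivity* for the stronger condition that $e$ is bounded away from zero.

### 3.1 Accuracy and fairness measures

Let $\mathrm{Risk}(f)=E[(f(W)-Y)^2]$. For $j=1,\dots,t$, let $h_{j0}$ and $h_{j1}$ be indicator functions of $(A,Y)$ that are supported on disjoint sets of groups, with $q_{ji}=E[h_{ji}]>0$. Define
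$$g_j=\frac{h_{j0}}{q_{j0}}-\frac{h_{j1}}{q_{j1}},\qquad \tau_{ji}(f)=E[f\mid h_{ji}=1],\qquad \Delta_j(f)=E[g_jf]=\tau_{j0}(f)-\tau_{j1}(f).$$

With two groups, the choices $h_{ji}=1\{A=i\}$, $1\{A=i\}(1-Y)$, and $1\{A=i\}Y$ give signed versions of FADE's *rate-diff*, *FPR-diff*, and *FNR-diff*. Equal opportunity sets FNR-diff to zero, and equalized odds also sets FPR-diff to zero. These are the mean versions of the criteria of Hardt et al. (2016).

We call $f$ *fair* if all $\Delta_j(f)=0$, and we call $\tau_j(f)=\tau_{j0}(f)$ its $j$th *anchor*. For FNR-diff, the anchor of a fair predictor is its generalized true positive rate.

Extend $h_{ji}(a,y)$ and $g_j(a,y)$ affinely to all real $y$, and let $d_j(a)$ be the slope of $g_j(a,\cdot)$. Disparity $j$ *reads labels* in group $a$ if $d_j(a)\ne0$. This happens exactly when some $h_{ji}(a,\cdot)$ is nonconstant, and then $|d_j(a)|\ge1$.

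### 3.2 Predictor classes and learners

Let $\mathcal F$ be a closed subspace of $L_2(W)$ that contains the constants, such as the span of a FADE basis or all of $L_2(W)$. Let $\mathcal F_0$ be its fair subspace, and let $f_0$ minimize the risk over $\mathcal F_0$.

**Assumption 2 (Independent disparities).** $\Delta_1,\dots,\Delta_t$ are linearly independent on $\mathcal F$.

This assumption is used only for upper bounds. A *learner* is any sequence of possibly randomized maps from the data to a predictor $\hat f\in\mathcal F$. Quantities such as $\Delta_j(\hat f)$ and $P[\hat f]$ integrate over a new observation with $\hat f$ held fixed.

### 3.3 Estimands

Squared sampling errors are of order $1/n$, so they compete with the risk when FADE's penalties are $\lambda_j=n\kappa_j$, for fixed $\kappa_j>0$. Under a distribution $Q$, the FADE criterion is then
$$L_n^Q(f)=\mathrm{Risk}^Q(f)+n\sum_j\kappa_j\,\Delta_j^Q(f)^2 .$$

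A learner that ignores the data and returns $f_0$ looks perfect at $P$, so, as usual in efficiency theory, we evaluate learners on shrinking neighborhoods. Let $\mathcal N_n(C)$ consist of the laws $Q$ of $(W,Y)$ with $|dQ/dP-1|\le C/\sqrt n$, combined with the same selection mechanism $e$.

**Definition 1.** The *local loss* of a learner is
$$\mathcal L_\kappa(\hat f)=\sup_{C,M>0}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal N_n(C)}E_Q\big[\min\{L_n^Q(\hat f),M\}\big].$$

Let $\phi=\mu+R(Y-\mu)/e$, and define
$$\psi_j(f)=g_j(A,\phi)\,(f-\tau_j(f)),\qquad v_j=g_j(A,\mu)^2+d_j(A)^2\frac{\sigma^2}{e},$$
$$V_j(f)=E[\psi_j(f)^2]=E[v_j(f-\tau_j(f))^2]\in[0,\infty].$$
For fair $f$, $V_j(f)$ is the usual efficiency bound for estimating $\Delta_j(f)$. Our estimands are
$$J_\kappa(f)=\mathrm{Risk}(f)+\sum_j\kappa_jV_j(f),\qquad f_\kappa=\arg\min_{f\in\mathcal F_0}J_\kappa(f),\qquad \Psi(\kappa)=J_\kappa(f_\kappa).$$
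The minimizer exists and is unique (Appendix B). The constant predictor $p$ shows that $\Psi(\kappa)\le p(1-p)$.

## 4 Efficiency bounds

### 4.1 The minimax value

**Theorem 1 (Efficiency bound for fair learning).**

(a) Every learner satisfies $\mathcal L_\kappa(\hat f)\ge\Psi(\kappa)$, even if it knows $e$. Under Assumption 2, some learner attains equality.

(b) If $\mathrm{Risk}(\hat f)\le\mathrm{Risk}(f_0)+o_P(1)$, then $\mathcal L_\kappa(\hat f)\ge J_\kappa(f_0)$. Moreover, $J_\kappa(f_0)>\Psi(\kappa)$ unless every $V_j(f_0)=0$.

The fair endpoint of the population frontier thus contains a second frontier, traced by $f_\kappa$, along which accuracy trades against residual unfairness. Methods that converge to $f_0$ cannot move along it. The learner used to prove equality in (a) depends on $P$; Section 5 gives learners that do not.

### 4.2 Constraints induced by weak overlap

**Definition 2.** Group $a$ is *thin* if $E[\sigma^2/e\mid A=a]=\infty$. Let $\Theta\subseteq\mathbb R^t$ be the subspace on which $\tau_j=\tau_l$ whenever disparities $j$ and $l$ read labels in a common thin group.

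Thin groups arise in ordinary models. Suppose that $\sigma^2$ is bounded away from zero and that selection is probit, $e=\Phi(\beta X)$, with $X$ standard normal. Then the group is thin exactly when $|\beta|\ge1$, that is, when $X$ explains at least half the variance of the latent decision index.

**Theorem 2 (Induced constraints).** Let $\mathcal F=L_2(W)$. The closure of $\{f\in\mathcal F_0:\max_jV_j(f)<\infty\}$ is
$$\mathcal F_\Theta=\{f\in\mathcal F_0:(\tau_1(f),\dots,\tau_t(f))\in\Theta\}.$$
Consequently $f_\kappa\in\mathcal F_\Theta$, and $\Psi(\kappa)\to\min_{f\in\mathcal F_\Theta}\mathrm{Risk}(f)$ as $\kappa\to0$.

The reason is that a person whose score equals the true positive rate has no effect on that rate, whatever their outcome. A learner can give this score to people whose outcomes are rarely seen. To protect two error rates at once, it must make their anchors coincide.

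**Corollary 1 (One error rate versus two).** Let $\mathcal F=L_2(W)$, let there be two groups, and choose the disparities from rate-diff, FPR-diff, and FNR-diff.

(a) If at most one error rate is penalized, or if neither group is thin, then $\Psi(\kappa)\to\mathrm{Risk}(f_0)$ as $\kappa\to0$.

(b) If both error rates are penalized and some group is thin, then $f_\kappa\equiv p$ and $\Psi(\kappa)=p(1-p)$ for every $\kappa$.

In case (b), suppose a learner's mean squared disparities are asymptotically at most $B/n$ on every $\mathcal N_n(C)$, for a single constant $B$. Letting $\kappa\to0$ in Theorem 1 shows that its limiting worst-case risk is at least that of the best constant.

### 4.3 Closed forms

Let $H$ be the vector of the $2t$ functions $H_{ji}=h_{ji}(A,\mu)$. For $\tau\in\Theta$ and $\gamma\in\mathbb R^{2t}$, set
$$w=\frac1{1+\sum_j\kappa_jv_j},\qquad f_{\tau,\gamma}=w\Big(\mu+\sum_j\kappa_jv_j\tau_j+\gamma^TH\Big),$$
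$$\ell(f,\tau)=(f-\mu)^2+\sum_j\kappa_jv_j(f-\tau_j)^2 .$$

**Proposition 1.** Let $\mathcal F=L_2(W)$, and suppose the entries of $H$ are linearly independent. For each $\tau\in\Theta$, the linear equations
$$E[H_{ji}(f_{\tau,\gamma}-\tau_j)]=0\quad\text{for all }j,i\tag{1}$$
have a unique solution $\gamma(\tau)$. The function $\tau\mapsto E[\ell(f_{\tau,\gamma(\tau)},\tau)]$ is a strictly convex quadratic on $\Theta$. If $\tau^*$ is its minimizer, then $f_\kappa=f_{\tau^*,\gamma(\tau^*)}$.

The independence condition always holds for a single disparity. It holds for any two of the three standard disparities if $\mu$ is nonconstant in each group.

**Proposition 2 (Equal opportunity).** Let $\mathcal F=L_2(W)$, with two groups and FNR-diff as the only disparity. Define
$$\omega_a=\frac{E[w\mu\mid A=a]}{E[w\mu^2\mid A=a]},\qquad \rho_\kappa=E[w(\omega_A\mu-1)^2].$$
Then
$$f_\kappa=\frac{p}{1-\rho_\kappa}\big\{(1-w)+w\,\omega_A\mu\big\},\qquad \Psi(\kappa)=p-\frac{p^2}{1-\rho_\kappa}.$$

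Each person's score is a weighted average of the anchor $p/(1-\rho_\kappa)$ and a rescaled version of their own risk. For a given $\mu\in(0,1)$, the weight on their own risk vanishes in proportion to $e$ as $e\to0$.

**Remark 1 (Who bears the cost).** Under FNR-diff, rarely observed people receive approximately the average score of those with $Y=1$. Under FPR-diff, they receive approximately the average score of those with $Y=0$. In pretrial assessment, these choices have very different consequences for defendants who have historically been detained.

## 5 Estimation

Nuisance functions are fitted on a pilot sample of size $o(n)$, and $P_n$ averages over the remaining observations. Hats denote plug-in versions of the quantities above, and $c$ denotes a positive constant. If a required linear system is singular, the learner returns a constant.

**Assumption 3 (Nuisance estimators).** The pilot estimates $\hat\mu\in[0,1]$ and $\hat e\in(0,1]$ are consistent in $L_2(P)$, and $\|\hat\mu-\mu\|\,\|\hat e-e\|=o_P(n^{-1/2})$.

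### 5.1 Variance-adjusted FADE

Let $\mathcal F$ be the span of a fixed bounded basis $b$, with $E[bb^T]$ positive definite. Define
$$\hat g_j=\frac{h_{j0}(A,\hat\phi)}{P_n h_{j0}(A,\hat\phi)}-\frac{h_{j1}(A,\hat\phi)}{P_n h_{j1}(A,\hat\phi)},\qquad \bar b_j=\frac{P_n[h_{j0}(A,\hat\phi)\,b]}{P_nh_{j0}(A,\hat\phi)},$$
along with $\hat m_j=P_n[\hat g_jb]$ and $\hat\Sigma_j=P_n[\hat g_j^2(b-\bar b_j)(b-\bar b_j)^T]$. The adjusted weights are
$$\hat\beta=\Big\{P_n[bb^T]+\sum_j\lambda_j\big(\hat m_j\hat m_j^T+\hat\Sigma_j/n\big)\Big\}^{-1}P_n[b\hat\phi].\tag{2}$$
Deleting the $\hat\Sigma_j$ gives ordinary penalized FADE.

**Theorem 3 (Efficiency under positivity).** Suppose Assumptions 2 and 3 hold, $e,\hat e\ge c$, and $\lambda_j=n\kappa_j$. Then $b^T\hat\beta$ has local loss $\Psi(\kappa)$, while ordinary FADE has local loss $J_\kappa(f_0)$.

**Remark 2 (Direction of the adjustment).** A bias correction for the squared disparity would subtract its sampling variance. The optimal learner adds it.

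### 5.2 Anchored estimators

Without positivity, the denominators in $\hat g_j$ may not be estimable at $\sqrt n$ rates. We avoid them by matching each conditional mean to an anchor.

**Assumption 4 (Declared groups).** The user specifies a set $T$ of groups such that $e,\hat e\ge c$ outside $T$, and every group in $T$ in which two or more disparities read labels is thin. Also, $\hat\mu\in[c,1-c]$, and the pilot sample supplies consistent estimates $\hat q_{ji}\in(0,1]$.

Under this assumption, $T$ determines $\Theta$. For a single error rate, with or without rate-diff, the user can put every group in $T$, and then **no overlap condition beyond $e>0$ is needed**. The $\hat q_{ji}$ can be averages of $h_{ji}(A,\hat\mu)$ over a separate pilot fold.

The anchored learner proceeds as follows.

1. Construct $\hat v_j,\hat w,\hat H,\hat f_{\tau,\gamma}$, and $\hat\ell$ from $(\hat\mu,\hat e,\hat q)$.
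2. Compute $\hat\tau\in\Theta$ as in Proposition 1, using these estimates and $P_n$ in place of $E$.
3. Solve the linear equations $P_n[h_{ji}(A,\hat\phi)(\hat f_{\hat\tau,\gamma}-\hat\tau_j)]=0$ for $\hat\gamma$.
4. Return $\hat f=\hat f_{\hat\tau,\hat\gamma}$.

**Theorem 4 (Efficiency without positivity).** Under Assumptions 3 and 4 and the conditions of Proposition 1,
$$\|\hat f-f_\kappa\|=o_P(1),\qquad \sqrt n\,\Delta_j(\hat f)\xrightarrow{d}N(0,V_j(f_\kappa)),\qquad \mathcal L_\kappa(\hat f)=\Psi(\kappa).$$

The anchored learner is therefore optimal among all learners, with no restriction to a basis. If the propensities were logged, we may take $\hat e=e$, and $\hat\mu$ need only be consistent.

### 5.3 Rates for equalized odds

Corollary 1 rules out $\sqrt n$ rates for nontrivial equalized odds when a group is thin. We now find the attainable rate. Suppose there are two groups, $e$ is known, $\mu\in[c,1-c]$, and for some $\alpha\in(0,1)$,
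$$cu^\alpha\le P(A=1,\,e\le u)\le P(e\le u)\le Cu^\alpha,\qquad 0<u\le1.\tag{3}$$
Set $u_n=n^{-1/(1+\alpha)}$ and $\delta_n=n^{-\alpha/(1+\alpha)}$. Let $Q_n$ be obtained from $P$ by adding $c/2$ to $\mu$ on $B_n=\{A=1,\,e\le u_n\}$. Below, disparities are evaluated under whichever law generates the data.

**Theorem 5 (Sharp rates under weak overlap).**

(a) If a learner's FPR-diff and FNR-diff are $o(\delta_n)$ in probability under both $P$ and $Q_n$, then $\mathrm{Risk}(\hat f)\ge p(1-p)-o_P(1)$.

(b) Take a basis as in Section 5.1 that satisfies Assumption 2 for these two disparities. Under both laws, ordinary FADE with $\lambda_j=n$ and $\hat\phi=RY/\max(e,u_n)$ has disparities $O(\delta_n)$ in probability, and converges to the best fair predictor in its span.

(c) For FNR-diff alone, the learner of Theorem 4 with $\hat e=e$ has disparity $O(n^{-1/2})$ in probability under both laws. Its limiting risk is at most $\mathrm{Risk}(f_0)+O(\kappa^\alpha)$.

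For example, when $\alpha=1/2$, reducing the disparities to order $\epsilon$ takes order $\epsilon^{-2}$ observations for equal opportunity and order $\epsilon^{-3}$ for nontrivial equalized odds.

## 6 Example

Let $A$, $\mu$, and $e$ be independent, with $A$ uniform on $\{0,1\}$, $\mu$ uniform on $\{0.2,0.8\}$, and $e$ uniform on $(0,1)$. Both groups are thin. The Bayes predictor is exactly fair and has risk $0.16$, so there is no population tradeoff at all. The best constant has risk $0.25$.

For FNR-diff, put $x=1+16\kappa\mu^2$ and $y=2.56\kappa$. Then
$$\bar w_\mu=E[w\mid\mu]=\frac1x-\frac y{x^2}\log\Big(1+\frac xy\Big),\qquad \rho_\kappa=\frac{0.18\,\bar w_{0.2}\bar w_{0.8}}{0.04\,\bar w_{0.2}+0.64\,\bar w_{0.8}} .$$
Proposition 2, Corollary 1, and Theorem 1(b) give the following local losses.

| Criterion and learner | $\kappa=0.001$ | $\kappa=0.01$ | $\kappa=0.1$ |
|---|---|---|---|
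| Equal opportunity, anchored learner | 0.162 | 0.172 | 0.207 |
| Equalized odds, best possible learner | 0.250 | 0.250 | 0.250 |
| Either criterion, any learner converging to $f_0$ | $\infty$ | $\infty$ | $\infty$ |

The last row is infinite because the efficient variances at $f_0=\mu$ are infinite.

## 7 Conclusion

We determined the optimal tradeoff between risk and residual unfairness, and gave procedures that attain it. Under positivity, it suffices to add a variance term to FADE. Without positivity, the answer depends on whether two disparities read labels in the same thin group.

The results are asymptotic, rely on ignorability, and concern squared error and differences of conditional means. As in FADE, the predictors are real-valued. The lower bounds also cover predictors confined to $[0,1]$, but truncating our estimators can change their disparities.

## Appendix A: Proof preliminaries

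For $Q\in\mathcal N_n(C)$, the likelihood ratio of the sample has second moment at most $(1+C^2/n)^n\le\exp(C^2)$. By Cauchy–Schwarz, every event $\mathcal B$ determined by the sample and the learner's randomization satisfies
$$Q(\mathcal B)\le\exp(C^2/2)\,P(\mathcal B)^{1/2}.\tag{4}$$
Thus $o_P$ and $O_P$ statements hold uniformly over $\mathcal N_n(C)$. Define
$$D_j(f,s)=E[g_j(A,Y)(f-\tau_j(f))\,s].$$

**Lemma 1 (Local expansion).** Let $dQ/dP=1+s/\sqrt n$, with $|s|\le C$ and $n\ge4C^2$. Then $|\mathrm{Risk}^Q(f)-\mathrm{Risk}(f)|\le C\,\mathrm{Risk}(f)/\sqrt n$, and
$$\sqrt n\Delta_j^Q(f)=\sqrt n\Delta_j(f)+D_j(f,s)+O\big(|\Delta_j(f)|+\|f\|/\sqrt n\big),$$
with a constant depending only on $C$ and the $q_{ji}$.

*Proof.* The first claim is immediate. For the second,
$$\sqrt n\{\tau_{ji}^Q(f)-\tau_{ji}(f)\}=\frac{E[h_{ji}(f-\tau_{ji}(f))s]}{E_Q[h_{ji}]} .$$
Replacing the denominator by $q_{ji}$ costs $O(\|f\|/\sqrt n)$. Replacing $\tau_{j1}(f)$ in the numerator by $\tau_j(f)$ costs $O(|\Delta_j(f)|)$. Subtract the case $i=1$ from the case $i=0$. ∎

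**Lemma 2 (Loss of an asymptotically linear learner).** Let $f$ be fair, with $J_\kappa(f)<\infty$. Suppose $\|\hat f-f\|=o_P(1)$ and $\Delta_j(\hat f)=-P_n\psi_j(f)+o_P(n^{-1/2})$ for all $j$. Then $\sqrt n\Delta_j(\hat f)\xrightarrow{d}N(0,V_j(f))$ and $\mathcal L_\kappa(\hat f)=J_\kappa(f)$.

*Proof.* Under every $Q\in\mathcal N_n(C)$, we have $E_Q[\phi\mid W,Y]=Y$. Hence $Q\psi_j(f)=D_j(f,s)/\sqrt n$. By Lemma 1 and (4), uniformly in $Q$,
$$\sqrt n\Delta_j^Q(\hat f)=-\sqrt n(P_n-Q)\psi_j(f)+o_Q(1),\qquad \mathrm{Risk}^Q(\hat f)=\mathrm{Risk}(f)+o_Q(1).$$
The second moment of $\sqrt n(P_n-Q)\psi_j(f)$ is at most $(1+o(1))V_j(f)$. Truncation at $M$ makes the remainders negligible in expectation, so $\mathcal L_\kappa\le J_\kappa(f)$. The central limit theorem at $Q=P$ gives the normal limit and, as $M\to\infty$, the reverse inequality. ∎

**Lemma 3 (Double robustness without positivity).** Suppose Assumption 3 holds, and let $h$ be one of the $h_{ji}$. Let $\hat u(W)$ be a uniformly bounded function built from the pilot sample, with $\|\hat u-u\|=o_P(1)$. Suppose $|\hat u|\le C\hat e$ in every group where $h$ depends on $y$. Then
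$$P_n[h(A,\hat\phi)\hat u]-P[h(A,Y)\hat u]=(P_n-P)[h(A,\phi)u]+o_P(n^{-1/2}).$$

*Proof.* The function $h(A,\hat\phi)\hat u$ is uniformly bounded. Since $e>0$, it converges to $h(A,\phi)u$ in probability, jointly over the pilot sample and a new observation. It therefore converges in mean square. By Chebyshev's inequality given the pilot sample, applying $P_n-P$ to the difference yields $o_P(n^{-1/2})$.

Given $W$ and the pilot sample, $\hat\phi-Y$ has mean $(\hat\mu-\mu)(\hat e-e)/\hat e$. The slope of $h$ lies in $\{-1,0,1\}$, so the remaining bias is at most $C\|\hat\mu-\mu\|\,\|\hat e-e\|$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Reduction to finitely many directions

Consider functions $s=s_1(W)+s_2(W)(Y-\mu)$, with $s_1,s_2$ bounded and $E[s_1]=0$. The corresponding observed score is $\bar s=s_1+s_2R(Y-\mu)$. We have
$$E[\bar s^2]=E[s_1^2]+E[e\sigma^2s_2^2],$$
$$D_j(f,s)=E[g_j(A,\mu)(f-\tau_j(f))s_1]+E[d_j\sigma^2(f-\tau_j(f))s_2].$$
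For a finite-dimensional space $\mathcal S$ of such functions, choose a basis $\mathbf s$ with $E[\bar{\mathbf s}\bar{\mathbf s}^T]=I$, and set
$$V_j^{\mathcal S}(f)=\max_{s\in\mathcal S}\{2D_j(f,s)-E[\bar s^2]\}=|D_j(f,\mathbf s)|^2 .$$

Completing squares gives $V_j^{\mathcal S}\le V_j$. For fair $f$, the supremum over $\mathcal S$ equals $V_j(f)$. To see this, let $s_1$ approach the mean-zero function $g_j(A,\mu)(f-\tau_j(f))$ in $L_2$. Let $s_2$ be $d_j(f-\tau_j(f))/e$ clipped at increasing levels, and apply monotone convergence. This argument also covers $V_j(f)=\infty$.

Put $J^{\mathcal S}=\mathrm{Risk}+\sum_j\kappa_jV_j^{\mathcal S}$. This is continuous, convex, and coercive, so it attains its minimum $\Psi^{\mathcal S}\le1/4$ on $\mathcal F_0$. Let $\Psi^*=\sup_{\mathcal S}\Psi^{\mathcal S}$. The sets $\{f\in\mathcal F_0:J^{\mathcal S}(f)\le\Psi^*\}$ are nonempty and weakly compact. They shrink as $\mathcal S$ grows, so they have the finite intersection property and hence a common point.

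At that point $J_\kappa\le\Psi^*$, while $\Psi^*\le\inf_{\mathcal F_0}J_\kappa$. Thus $f_\kappa$ exists, and
$$\sup_{\mathcal S}\Psi^{\mathcal S}=\Psi(\kappa).\tag{5}$$
Uniqueness follows from the strict convexity of the risk.

### B.2 A posterior information inequality

Fix $\mathcal S$ of dimension $K$, and fix $r>0$. For $\eta\in[-r,r]^K$, let $dQ_\eta/dP=1+\eta^T\mathbf s/\sqrt n$. For large $n$ these laws lie in $\mathcal N_n(C)$, for a fixed $C$. The likelihood ratio of one observation is $1+\eta^T\bar{\mathbf s}/\sqrt n$.

Give $\eta$ the prior density $\varpi_0\propto\prod_k(1-\eta_k^2/r^2)_+^3$. The posterior density $\varpi$ is twice continuously differentiable with compact support. Inside the cube,
$$-\nabla^2\log\varpi=-\nabla^2\log\varpi_0+I_n(\eta),\qquad I_n(\eta)=\frac1n\sum_{i=1}^n\frac{\bar{\mathbf s}_i\bar{\mathbf s}_i^T}{(1+\eta^T\bar{\mathbf s}_i/\sqrt n)^2}.$$
The prior term is positive semidefinite. Its trace has prior mean $c_0K/r^2$, for a finite numerical constant $c_0$. Define
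$$\varepsilon_n=E\big[\operatorname{tr}(-\nabla^2\log\varpi_0)+\|I_n(\eta)-I\|_{\rm op}\ \big|\ \text{data}\big].$$
The scores are bounded, so the law of large numbers holds uniformly in $\eta$, and $E[\varepsilon_n]\to c_0K/r^2$.

For $z\in\mathbb R$ and $u\in\mathbb R^K$, integration by parts gives
$$\int(z+u^T\eta)\,u^T\nabla\varpi=-|u|^2,$$
$$\int(u^T\nabla\log\varpi)^2\varpi=-\int u^T(\nabla^2\log\varpi)u\,\varpi\le(1+\varepsilon_n)|u|^2 .$$
By Cauchy–Schwarz,
$$E[(z+u^T\eta)^2\mid\text{data}]\ge\frac{|u|^2}{1+\varepsilon_n}.\tag{6}$$
Here $z$ and $u$ may depend on the data, in which we include the learner's randomization.

### B.3 Proof of part (a)

Let $\mathcal E=\{\mathrm{Risk}(\hat f)\le1,\ \sqrt n\max_j|\Delta_j(\hat f)|\le M_0\}$. Risk at most one implies $\|\hat f\|\le2$. By Lemma 1, for all sufficiently large $M_0$ and $n$, we have $L_n^{Q_\eta}(\hat f)\ge1/2\ge\Psi^{\mathcal S}$ outside $\mathcal E$.

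On $\mathcal E$, the same lemma gives, uniformly,
$$L_n^{Q_\eta}(\hat f)=\mathrm{Risk}(\hat f)+\sum_j\kappa_j\big\{\sqrt n\Delta_j(\hat f)+D_j(\hat f,\mathbf s)^T\eta\big\}^2+O(n^{-1/2}).$$
This is bounded by a constant $M\ge1$. Therefore (6) implies that, on $\mathcal E$,
$$E[\min\{L_n^{Q_\eta}(\hat f),M\}\mid\text{data}]\ge\frac{J^{\mathcal S}(\hat f)}{1+\varepsilon_n}-o(1).\tag{7}$$

The map $(\Delta_1,\dots,\Delta_t)$ is injective on the finite-dimensional orthogonal complement of $\mathcal F_0$ in $\mathcal F$. Hence, on $\mathcal E$, $\hat f$ is within $O(n^{-1/2})$ of $\mathcal F_0$. Since $J^{\mathcal S}$ is Lipschitz on bounded sets, $J^{\mathcal S}(\hat f)\ge\Psi^{\mathcal S}-o(1)$ there.

The worst-case expected loss is at least its prior average. Jensen's inequality now gives
$$\mathcal L_\kappa(\hat f)\ge\frac{\Psi^{\mathcal S}}{1+c_0K/r^2}.$$
Let $r\to\infty$ and apply (5).

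For attainment, use Assumption 2 to choose $u_1,\dots,u_t\in\mathcal F$ with $\Delta_j(u_l)=1\{j=l\}$. Lemma 2 applies to $\hat f=f_\kappa-\sum_lu_lP_n\psi_l(f_\kappa)$. ∎

### B.4 Proof of part (b)

We may assume that $\mathcal L_\kappa(\hat f)<\infty$. Taking $Q=P$ and using Markov's inequality gives $\Delta_j(\hat f)=O_P(n^{-1/2})$. Thus $\hat f$ is within $o_P(1)$ of $\mathcal F_0$. For fair $f$,
$$\mathrm{Risk}(f)=\mathrm{Risk}(f_0)+\|f-f_0\|^2,$$
so the hypothesis on the risk implies $\|\hat f-f_0\|=o_P(1)$.

By (4), this convergence also holds under the prior mixture, and $\limsup_n\Pr(\mathcal E^c)\to0$ as $M_0\to\infty$. Inequality (7) gives
$$\mathcal L_\kappa(\hat f)\ge J^{\mathcal S}(f_0)\Big\{\frac1{1+c_0K/r^2}-\limsup_n\Pr(\mathcal E^c)\Big\}.$$
Let $M_0\to\infty$, then let $r\to\infty$, and take the supremum over $\mathcal S$.

The strict inequality is immediate if $J_\kappa(f_0)=\infty$. Otherwise,
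$$J_\kappa\big((1-x)f_0+xp\big)=\mathrm{Risk}(f_0)+x^2\|f_0-p\|^2+(1-x)^2\sum_j\kappa_jV_j(f_0),$$
which has a negative derivative at $x=0$ unless the sum vanishes. ∎

## Appendix C: Proofs for the optimal predictor

### C.1 Proof of Theorem 2 and Corollary 1

Suppose $j$ and $l$ read labels in group $a$. Since $|d_j(a)|,|d_l(a)|\ge1$,
$$V_j(f)+V_l(f)\ge\tfrac12\{\tau_j(f)-\tau_l(f)\}^2\,E[1\{A=a\}\sigma^2/e].$$
Fair predictors with finite variances therefore lie in the closed subspace $\mathcal F_\Theta$.

Conversely, let $f\in\mathcal F_\Theta$. Define a function $f^\flat$ of $A$ alone. In each thin group where some disparity reads labels, it equals the common anchor of those disparities. Elsewhere it is zero.

Let $\mathcal D$ be the space of bounded functions that vanish on $\{e<x\}$ for some $x>0$. It is dense in $L_2(W)$. Let $\Gamma$ be the continuous linear map sending a function to its $2t$ conditional means $\tau_{ji}$. The subspace $\Gamma(\mathcal D)$ is dense in the finite-dimensional range of $\Gamma$, so it equals that range. Hence $\Gamma$ has a linear right inverse $\Gamma^-$ on its range, with values in $\mathcal D$.

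Choose $u_m\in\mathcal D$ converging to $f-f^\flat$, and put
$$f_m=f^\flat+u_m+\Gamma^-\Gamma(f-f^\flat-u_m).$$
Then $f_m\to f$, and $f_m$ is bounded and fair, with the same anchors as $f$. In a thin group where $j$ reads labels, $f_m=\tau_j(f)$ wherever $e$ is sufficiently small. In every other group, $v_j$ is integrable. Thus $V_j(f_m)<\infty$, which identifies the closure.

Take $f$ to minimize the risk over $\mathcal F_\Theta$. Then $\mathrm{Risk}(f)\le\Psi(\kappa)\le J_\kappa(f_m)$. Letting $\kappa\to0$ and then $m\to\infty$ proves the limit.

In Corollary 1(a), $\Theta=\mathbb R^t$. In part (b), every $f\in\mathcal F_\Theta$ has the same mean in all four cells of $(A,Y)$. Hence $\operatorname{Cov}(f,Y)=0$ and $\mathrm{Risk}(f)\ge p(1-p)=J_\kappa(p)$. ∎

### C.2 Proof of Proposition 1

The matrix multiplying $\gamma$ in (1) is $E[wHH^T]$, which is positive definite. So $\gamma(\tau)$ is unique and affine in $\tau$. Since $\kappa_jv_jw\le1$, each $f_{\tau,\gamma}$ is bounded. Equations (1) say exactly that $f_{\tau,\gamma}$ is fair with anchors $\tau$.

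Completing the square pointwise gives
$$\ell(f,\tau)=\ell(f_{\tau,\gamma},\tau)+\frac{(f-f_{\tau,\gamma})^2}{w}+2(f-f_{\tau,\gamma})\gamma^TH.\tag{8}$$
With $f^\flat$ constructed from $\tau\in\Theta$ as in C.1, the case $\gamma=0$ of this identity implies
$$\ell(f_{\tau,\gamma},\tau)=\ell(f_{\tau,0},\tau)+w(\gamma^TH)^2\le\ell(f^\flat,\tau)+(\gamma^TH)^2,$$
which is integrable.

If $f$ is fair with anchors $\tau$ and $\gamma=\gamma(\tau)$, the last term in (8) has mean zero. Also $J_\kappa(f)=E[\ell(f,\tau)]+E[\sigma^2]$. So $f_{\tau,\gamma(\tau)}$ is optimal among fair predictors with anchors $\tau$. By Theorem 2, it remains only to minimize over $\Theta$.

The affine map $\tau\mapsto f_{\tau,\gamma(\tau)}$ is injective, because a predictor determines its anchors. Hence $E[(f_{\tau,\gamma(\tau)}-\mu)^2]$ is strictly convex in $\tau$. The other terms of the objective are convex quadratics. ∎

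### C.3 Proof of Proposition 2

Here $f_{\tau,\gamma}=\tau(1-w)+(1+\gamma_A)w\mu$, and (1) gives $1+\gamma_a=\tau\omega_a$. Thus $f=\tau(1+wz)$, where $z=\omega_A\mu-1$.

Since $E[wz\mu\mid A]=0$, we have $E[f\mu]=\tau p$ and $E[wz(z+1)]=0$. The latter gives $E[wz]=-\rho_\kappa$. Using $w(1+\kappa v)=1$,
$$J_\kappa(f)=\tau^2\big(1+2E[wz]+E[wz^2]\big)-2\tau p+p=\tau^2(1-\rho_\kappa)-2\tau p+p .$$
Also $\rho_\kappa=E[w]-E[w\omega_A\mu]<1$. Minimizing over $\tau$ proves the claim. The same calculation with $\kappa=0$ and $w=1$ gives $\mathrm{Risk}(f_0)=p-p^2/(1-\rho_0)$. ∎

## Appendix D: Proofs for the estimators

### D.1 Proof of Theorem 3

Let $m_j=E[g_jb]$. Apply Lemma 3 with $\hat u=1$ and with each coordinate of $b$, and then apply the delta method to the ratios. This gives $\hat m_j-m_j=O_P(n^{-1/2})$. For every fixed fair $b^T\beta$, it also gives
$$(\hat m_j-m_j)^T\beta=P_n\psi_j(b^T\beta)+o_P(n^{-1/2}).\tag{9}$$
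By boundedness and consistency, $\hat\Sigma_j$ converges in probability to the matrix $\Sigma_j$ with $\beta^T\Sigma_j\beta=V_j(b^T\beta)$.

Let $\hat m$ and $m$ have columns $\hat m_j$ and $m_j$. Set
$$\hat B=P_n[bb^T]+\sum_j\kappa_j\hat\Sigma_j,\qquad \hat y=P_n[b\hat\phi],\qquad \Lambda=\operatorname{diag}(n\kappa_j),\qquad \hat G=\Lambda^{-1}+\hat m^T\hat B^{-1}\hat m.$$
The Woodbury identity applied to (2) gives
$$\hat\beta=\hat B^{-1}\hat y-\hat B^{-1}\hat m\hat G^{-1}\hat m^T\hat B^{-1}\hat y,\qquad \hat m^T\hat\beta=\Lambda^{-1}\hat G^{-1}\hat m^T\hat B^{-1}\hat y.\tag{10}$$

The limit $B$ of $\hat B$ is positive definite, and $m$ has full column rank by Assumption 2. Hence $\hat m^T\hat\beta=O_P(1/n)$. Moreover, $\hat\beta$ converges in probability to the minimizer of $\beta^TB\beta-2\beta^TE[bY]$ subject to $m^T\beta=0$. This minimizer indexes $f_\kappa$. By (9),
$$\Delta_j(b^T\hat\beta)=\hat m_j^T\hat\beta-(\hat m_j-m_j)^T\hat\beta=-P_n\psi_j(f_\kappa)+o_P(n^{-1/2}),$$
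and Lemma 2 applies. Deleting the $\hat\Sigma_j$ gives the same argument with $f_0$ in place of $f_\kappa$. ∎

### D.2 Proof of Theorem 4

Work on the event that all $\hat q_{ji}\ge q_{ji}/2$, whose probability tends to one. Write $\theta=(\tau,\gamma)\in\Theta\times\mathbb R^{2t}$. We have $|\hat f_\theta|\le C(1+|\theta|)$, and
$$\hat f_\theta-\tau_j=\hat w\Big\{\hat\mu-\tau_j+\sum_l\kappa_l\hat v_l(\tau_l-\tau_j)+\gamma^T\hat H\Big\}.$$

Consider a group in which $j$ reads labels. If it lies outside $T$, every $\hat v_l$ is bounded there. If it lies in $T$, then for each $l$, either $l$ reads labels there and $\tau_l=\tau_j$, or $\hat v_l$ is bounded there. In both cases, $\hat v_j\ge c(1-c)/\hat e$. On this group, therefore,
$$|\hat f_\theta-\tau_j|\le C(1+|\theta|)\,\hat w\le C'(1+|\theta|)\,\hat e.\tag{11}$$
Since $\hat v_j\hat w^2\le1/\kappa_j$, it follows that $\hat\ell(\hat f_\theta,\tau)\le C(1+|\theta|)^2$ everywhere.

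The integrands in Step 2 are thus polynomials in $\theta$ with uniformly bounded coefficients. As in Lemma 3, these coefficients converge in mean square, so their sample averages converge to their population values. The positive definiteness and strict convexity in Proposition 1 give $\hat\tau\to\tau^*$ in probability.

By (11), Lemma 3 applies to $\hat u=\hat f_\theta-\tau_j$. Both sides of its conclusion are affine in $\theta$, so it holds uniformly on bounded sets:
$$P_n[h_{ji}(A,\hat\phi)(\hat f_\theta-\tau_j)]=P[h_{ji}(A,Y)(\hat f_\theta-\tau_j)]+(P_n-P)[h_{ji}(A,\phi)(f_\theta-\tau_j)]+o_P(n^{-1/2}).$$
In particular, the system in Step 3 converges to the nonsingular system (1). Hence $\hat\gamma\to\gamma(\tau^*)$ in probability, and $\|\hat f-f_\kappa\|=o_P(1)$.

At $\hat\theta=(\hat\tau,\hat\gamma)$, the left side of the display is zero. The empirical process term is affine in $\theta$, with coefficients of order $O_P(n^{-1/2})$, so we may replace $\hat\theta$ there by its limit. Using (1),
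$$P[h_{ji}(A,Y)(\hat f-\hat\tau_j)]=-P_n[h_{ji}(A,\phi)(f_\kappa-\tau_j^*)]+o_P(n^{-1/2}).\tag{12}$$
Divide by the true $q_{ji}$ and subtract the case $i=1$ from the case $i=0$. The anchor $\hat\tau_j$ cancels, leaving $\Delta_j(\hat f)=-P_n\psi_j(f_\kappa)+o_P(n^{-1/2})$. Lemma 2 completes the proof. ∎

### D.3 Proof of Theorem 5

For one observation, the chi-squared divergence between $P$ and $Q_n$, in either direction, is at most a constant times
$$E[e1_{B_n}]\le Cu_n^{1+\alpha}=C/n .$$
As in (4), the two sequences of sample distributions are mutually contiguous.

**Part (a).** Fix $f$, and let $x_y=E[f\mid A=0,Y=y]$, which is the same under both laws. For $S\in\{P,Q_n\}$, let $\Delta_y^S=x_y-E_S[f\mid A=1,Y=y]$. Then
$$E_S\big[A\{f-x_0-Y(x_1-x_0)\}\big]=-\sum_{y}S(A=1,Y=y)\,\Delta_y^S .$$
The two laws have the same covariate distribution. Subtracting these identities gives
$$\frac c2\,P(B_n)\,|x_1-x_0|\le\sum_y\big(|\Delta_y^P|+|\Delta_y^{Q_n}|\big).$$
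For $f=\hat f$, contiguity makes the right side $o_P(\delta_n)$, while $P(B_n)\ge c\delta_n$. All four cell means of $\hat f$ are therefore within $o_P(1)$ of one another. Hence $\operatorname{Cov}(\hat f,Y)=o_P(1)$, and the claim follows from $\mathrm{Risk}(f)\ge p(1-p)-2\operatorname{Cov}(f,Y)$.

**Part (b).** Under either law, and for any bounded $u(W)$, the bias of $P_n[u\hat\phi]$ for the mean of $uY$ is $O(P(e<u_n))=O(\delta_n)$. By (3), its variance is at most a constant times
$$\frac1nE\Big[\frac1{\max(e,u_n)}\Big]\le\frac1n\Big(1+C\int_1^{1/u_n}x^{-\alpha}dx\Big)=O(\delta_n^2).$$
Averages that do not involve $\hat\phi$ have errors of order $n^{-1/2}\le\delta_n$. Thus $\hat m$ is within $O(\delta_n)$, in probability, of its value under the generating law, and that value converges to $m$. Identity (10), without the $\hat\Sigma_j$, gives both claims.

**Part (c).** By (11) with $\hat e=e$, replacing $P$ by $Q_n$ on the left side of (12) changes it by $O_P(E[e1_{B_n}])=O_P(1/n)$. So $\Delta^{Q_n}(\hat f)=O_P(n^{-1/2})$, and contiguity transfers this bound to $Q_n$. The bound under $P$ is Theorem 4.

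For the risk, note that $\omega_a\in[1,1/c]$, and that $\rho_\kappa$ is the minimum of $E[w(x_A\mu-1)^2]$ over $(x_0,x_1)$. Hence
$$0\le\rho_0-\rho_\kappa\le E[(1-w)(\omega_A\mu-1)^2]\le C\,E[\min(1,\kappa/e)]\le C'\int_0^1(\kappa/x)^\alpha dx=O(\kappa^\alpha).$$
Since $\rho_0<1$, Proposition 2 gives $\mathrm{Risk}(f_\kappa)\le\Psi(\kappa)\le\mathrm{Risk}(f_0)+O(\kappa^\alpha)$. ∎
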